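# A Complexity Dichotomy for Feedback Control under Signal Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control satisfies certain signal temporal logic (STL) formulas without abstraction or combinatorial search. We determine which STL tasks can be handled in polynomial time. We consider fully actuated nonlinear systems with unknown drift, bounded noise, and no input constraints. Predicates are convex polyhedra, and time windows are bounded and counted in unary. A specification is a conjunction of shifted and dilated tasks from a fixed finite library of STL patterns that includes the always-operator. If every pattern has a decidable property that we call interleavability, then feasibility, the optimal robustness, and a continuous feedback law can be computed in time polynomial in the state dimension, the number of tasks, and the horizon. Otherwise, feasibility is NP-hard, and some feasible one-parameter family of specifications admits no solution that is continuous in the parameter. We also give an explicit nested fragment for which synthesis remains polynomial when the formulas are part of the input.

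## I. Introduction

Signal temporal logic (STL) [2] expresses timed tasks over continuous signals, and its robust semantics [3] measure how well a task is satisfied. Control under STL is often based on mixed-integer programming [4], whose worst-case cost is exponential. Lindemann, Verginis, and Dimarogonas [1] showed that search can sometimes be avoided. For fully actuated systems and concave predicate functions, they use prescribed performance control (PPC) [5] to satisfy always- and eventually-tasks one after the other. They name a larger fragment, and the feasibility of coupled specifications, as open directions.

Later work has enlarged the fragment. Barrier functions allow overlapping windows [6] and nested operators [7], [8], but give sufficient conditions only. The necessary and sufficient condition in [9] involves scheduling parameters that remain to be found. The method in [10] is complete relative to a nonlinear programming solver, but may enumerate exponentially many implicants. Graphs of convex sets [11], [12] scale well with the dimension once a graph that encodes the formula has been built. General STL synthesis is NP-hard, see for instance [11]. These results do not say where the boundary lies between tasks that need search and tasks that do not.

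In this paper, we locate this boundary for fully actuated systems without input constraints, with polyhedral predicates and bounded windows in unary. Every finite library of STL patterns that includes the always-operator is either polynomial or NP-hard, and one decidable condition separates the two cases. Patterns may contain arbitrary nesting, disjunctions, until-operators, and punctual windows. The polynomial algorithm is sound and complete in continuous time. The boundary is not the one between convex and disjunctive formulas. For instance, $G(p\vee Fq)$ and $(p\,\mathcal U q)\,\mathcal U q'$ are tractable, whereas $FGp$ and $p\,\mathcal U(q\,\mathcal U q')$ are NP-hard.

The form of the result follows Schaefer's theorem [13], the use of closure properties in constraint satisfaction [14], and the classification of order constraints in [15]. Our algorithm is a relative of Horn propagation [16], which has also been studied for metric temporal rules [17]. These results do not cover our problem, in which tasks compete for one continuous trajectory and must be ordered within arbitrarily short intervals. The main new step shows that a polynomial time resolution suffices to find this order. To our knowledge, this is the first such classification for STL control.

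Section II contains preliminaries, and Section III states the problem and the main results. Section IV derives the control law. Sections V and VI treat the tractable and the hard case. Section VII gives examples, and Section VIII concludes.

## II. Notation and Preliminaries

### A. Signals and Systems

Consider
$$\dot{\boldsymbol x}=f(\boldsymbol x)+g(\boldsymbol x)\boldsymbol u+\boldsymbol w,\qquad \boldsymbol x(0)=\boldsymbol x_0\in\mathbb R^n,\tag{1}$$
with input $\boldsymbol u\in\mathbb R^m$ and measurable, bounded noise $\boldsymbol w$. The following assumption is the one used in [1].

**Assumption 1.** The functions $f$ and $g$ are locally Lipschitz, and $g(\boldsymbol x)g^T(\boldsymbol x)$ is positive definite for all $\boldsymbol x$.

### B. Signal Temporal Logic

A *pattern* is a formula over placeholders $p,q,\dots$ given by
$$\phi::=\top\mid p\mid\phi\wedge\phi\mid\phi\vee\phi\mid G_I\phi\mid\phi\,\mathcal U_I\,\phi,$$
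where $I=[a,b]$ with integers $0\le a\le b$. We set $F_I\phi:=\top\,\mathcal U_I\,\phi$.

The formula $G_I\phi$ holds at $t$ if $\phi$ holds on $t+I$. The formula $\phi_1\,\mathcal U_I\,\phi_2$ holds at $t$ if, for some $t_1\in t+I$, $\phi_2$ holds at $t_1$ and $\phi_1$ holds on $[t,t_1]$. The *horizon* of a formula is the largest sum of right endpoints along a branch. Truth at time $0$ depends only on the times from $0$ to the horizon.

Given a function $h_p$ for each placeholder, the robustness $\rho^\phi(\boldsymbol x,t)$ is obtained from $\rho^p(\boldsymbol x,t):=h_p(\boldsymbol x(t))$ and $\rho^\top:=\infty$. Conjunctions and universal quantifiers become minima, and disjunctions and existential quantifiers become maxima [3]. Negated predicates receive their own placeholders. Omitting other negations loses nothing, since on continuous signals $\neg(\phi_1\,\mathcal U_{[a,b]}\phi_2)$ has the same robustness as
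$$F_{[0,a]}\neg\phi_1\ \vee\ G_{[a,b]}\neg\phi_2\ \vee\ G_{[a,a]}(\neg\phi_2\,\mathcal U_{[0,b-a]}\neg\phi_1).$$

### C. Results from Logic and Complexity

Besides polynomial-time linear programming, we use three known results.

- **(T1)** A set of finite words that is definable in first-order logic with order is accepted by a finite automaton [18].
- **(T2)** Monadic second-order logic with $<$ and $+1$ is decidable on bounded real intervals, when set variables range over finite unions of intervals [19].
- **(T3)** 3-SAT is NP-hard even if every clause has only positive or only negative literals [20].

## III. Casting STL Control into a Scheduling Framework

A *library* $\Gamma$ is a set of patterns. A *task* is a formula $G_{[s,s]}\phi^{(d)}$, where $\phi\in\Gamma$, the start time $s\ge0$ is an integer, and $\phi^{(d)}$ is $\phi$ with all windows multiplied by an integer $d\ge1$. For example, $G_{[0,1]}p$ yields all tasks $G_{[a,b]}p$ with $a<b$.

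A *specification* is a conjunction $\theta=\phi_1\wedge\dots\wedge\phi_N$ of tasks. The tasks have disjoint sets $P_1,\dots,P_N$ of placeholders, but different placeholders may be given the same function. The integer $T\ge1$ bounds the horizon of $\theta$.

**Assumption 2.** Each $h_p$ is the minimum of finitely many affine functions with rational coefficients.

For rational $r$ and $\boldsymbol x_0$, we call $\theta$ *feasible* if $\rho^\theta(\boldsymbol x,0)>r$ for some continuous signal with $\boldsymbol x(0)=\boldsymbol x_0$. If $\theta$ is infeasible, no controller of any kind achieves robustness above $r$.

**Problem 1.** Given $\theta$, $\boldsymbol x_0$, and $r$, decide whether $\theta$ is feasible. If it is, compute a continuous law $\boldsymbol u(\boldsymbol x,t)$, which may use $g$ but not $f$ or $\boldsymbol w$, such that (1) has bounded closed-loop signals and $\rho^\theta(\boldsymbol x,0)>r$. The size of an instance is its bit length plus $T$.

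### A. Schedules

Let $C_p:=\{\boldsymbol x\mid h_p(\boldsymbol x)>r\}$. We encode the initial condition by an extra task $\phi_0:=p_0$, with $P_0:=\{p_0\}$ and $C_{p_0}:=\{\boldsymbol x_0\}$. Put $P:=\bigcup_{i=0}^NP_i$. A set $\sigma\subseteq P$ is *compatible* if $\bigcap_{p\in\sigma}C_p\ne\emptyset$. One linear program tests this.

A *schedule* $S$ assigns to each placeholder a finite union $S_p\subset\mathbb R$ of compact intervals, where points are allowed. Its *breakpoints* are the endpoints of these intervals, and its *label* at $t$ is $S(t):=\{p\mid t\in S_p\}$. We evaluate formulas on $S$ by letting $p$ hold exactly on $S_p$, and write $S\models\phi$ for truth at time $0$. Enlarging a schedule preserves truth. A *solution* is a schedule that satisfies $\phi_0,\dots,\phi_N$ and has only compatible labels.

**Lemma 1.** The specification $\theta$ is feasible if and only if a solution exists. From a solution $S$, one can compute in polynomial time a piecewise linear signal $\boldsymbol z$ with $\boldsymbol z(0)=\boldsymbol x_0$, and $\eta>0$, such that $h_p(\boldsymbol z(t))\ge r+2\eta$ for all $p\ne p_0$ and $t\in S_p\cap[0,T]$.

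*Proof.* Let $\rho^\theta(\boldsymbol x,0)>r+\eta$ with $\eta>0$. By compactness, we can choose $S_p\subseteq[0,T]$ that contains every $t\in[0,T]$ with $h_p(\boldsymbol x(t))\ge r+\eta$, and only times with $h_p(\boldsymbol x(t))>r$. Set $S_{p_0}:=\{0\}$. All labels are compatible. By induction on subformulas, robustness above $r+\eta$ implies truth on $S$. Hence $S$ is a solution.

Conversely, let $0=t_0<\dots<t_l=T$ include the breakpoints of a solution in $[0,T]$. Choose $\boldsymbol z(t_j)\in\bigcap_{p\in S(t_j)}C_p$ and interpolate linearly. Since each $S_p$ is closed, $S(t)\subseteq S(t_j)\cap S(t_{j+1})$ for $t_j<t<t_{j+1}$. Concavity gives the claimed inequality, with $2\eta$ the smallest margin at the times $t_j$. Induction on subformulas then gives $\rho^\theta(\boldsymbol z,0)\ge r+2\eta$. ∎

A *warp* is an increasing homeomorphism $\omega$ of $\mathbb R$ with $\omega(0)=0$ and $\omega(t+1)=\omega(t)+1$. We write $S^\varepsilon$ for the schedule whose sets are the closed $\varepsilon$-neighborhoods of the sets $S_p$.

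**Lemma 2.**

1. A formula holds on $S$ at $t$ if and only if it holds on $\omega(S)$ at $\omega(t)$. Any finite set of times can be made rational by a warp.
2. Let a set $B$ contain the breakpoints of $S$, and let its points be more than $2\varepsilon$ apart. Then $S^\varepsilon(t)=S(t^*)$, where $t^*$ is the point of $B$ in $[t-\varepsilon,t+\varepsilon]$ if there is one, and $t^*:=t$ otherwise.

*Proof.* For 1), use induction and $\omega(t+I)=\omega(t)+I$. Finitely many fractional parts can be moved to rationals without changing their order. For 2), the label is constant on each side of $t^*$ within $[t-\varepsilon,t+\varepsilon]$, and by closedness it is contained in $S(t^*)$. ∎

### B. Main Results

Write $S\Subset U$ if each $S_p$ lies in the interior of $U_p$.

**Definition 1.** A pattern $\phi$ is *interleavable* if the following holds. For all schedules $S\Subset U$ and $S'\Subset U'$ with $S\models\phi$ and $S'\models\phi$, and for every finite $D\subset\mathbb R$, there is a schedule $R\models\phi$ such that

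- **(I1)** for every $t$, $R(t)\subseteq U(t)$ or $R(t)\subseteq U'(t)$;
- **(I2)** for every $t\in D$, $R(t)\subseteq U(t)\cap U'(t)$.

In words, given two ways of doing a task, one can succeed by alternating between them, while keeping only what they have in common at prescribed instants. The property is invariant under shifts and dilations, so it passes from patterns to tasks.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Gamma$ be a fixed finite library that contains $G_{[0,1]}p$.

(a) If all patterns in $\Gamma$ are interleavable, Problem 1 is solvable in polynomial time. The supremum of the feasible levels $r$ can also be computed exactly in polynomial time.

(b) Otherwise, feasibility is NP-hard, already for $r=0$ and a fixed horizon. Moreover, there is a specification $\theta_\pi$, in which two predicate offsets depend affinely on $\pi\in[0,1]$, with the following property. It is feasible with $r=0$ for every $\pi$, but no family of signals $\boldsymbol x_\pi$ with $\rho^{\theta_\pi}(\boldsymbol x_\pi,0)>0$ is pointwise continuous in $\pi$.

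(c) It is decidable whether a pattern is interleavable.

The constants in (a) depend on the library. The next result removes this dependence for an explicit fragment. Let $\psi$ range over conjunctions of placeholders, and let $I^\circ$ range over windows with $a<b$. *Horn formulas* $\alpha$ are given by
$$\begin{aligned}\chi&::=\top\mid F_{I^\circ}(\psi\wedge\chi)\mid\chi\wedge\chi\mid\chi\vee\chi\mid G_I\chi,\\ \alpha&::=p\mid\chi\mid\alpha\wedge\alpha\mid\alpha\vee\chi\mid G_I\alpha\mid\alpha\,\mathcal U_{I^\circ}(\psi\wedge\chi).\end{aligned}$$

**Theorem 2.** Every Horn formula is interleavable. Under Assumptions 1 and 2, the conclusions of Theorem 1(a) hold for Horn formulas of arbitrary size, depth, and windows, given as part of the input.

Part (c) of Theorem 1 follows from (T2). Indeed, if $\phi$ has horizon $H$, we may restrict all sets in Definition 1 to $(-1,H+1)$. The definition is then a monadic second-order sentence on a bounded interval.

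The rest is proved in three steps. We turn a solution into a feedback law, we compute solutions for interleavable tasks, and we encode 3-SAT with any other pattern.

## IV. Control Law for a Given Schedule

The law is a time-varying version of the log-sum-exp construction in [1], [6]. Take $S$, $\boldsymbol z$, and $\eta$ from Lemma 1, and keep $\boldsymbol z$ constant after $T$. Write $h_p=\min_la_{p,l}$ with $a_{p,l}$ affine, and let $L$ be the total number of these affine functions.

Let $\nu_p(t)$ be $(h_p(\boldsymbol z(t))-r-\eta)/\eta$, clipped to $[0,1]$. Choose $\kappa\ge\ln(4L)/\eta$ and $c>2\max_t\|\boldsymbol z(t)\|$, and define
$$\xi(\boldsymbol x,t):=\frac{\|\boldsymbol x\|^2}{c^2}+\sum_{p\ne p_0}\sum_l\nu_p(t)e^{-\kappa(a_{p,l}(\boldsymbol x)-r)},\qquad \boldsymbol u:=\ln(1-\xi)\,g^T(\boldsymbol x)\nabla_{\boldsymbol x}\xi.\tag{2}$$

**Proposition 1.** Under (2), the solution of (1) exists for all $t\ge0$, the state and input are bounded, and $\rho^\theta(\boldsymbol x,0)>r$.

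*Proof.* The function $\xi$ is smooth and convex in $\boldsymbol x$ and Lipschitz in $t$. If $\nu_p(t)>0$, then $h_p(\boldsymbol z(t))>r+\eta$. Hence $\xi(\boldsymbol z(t),t)\le1/2$, and in particular $\xi(\boldsymbol x_0,0)\le1/2$.

Where $\xi<1$, we have $\|\boldsymbol x\|<c$. If also $\xi\ge3/4$, convexity gives $\|\nabla_{\boldsymbol x}\xi\|\,\|\boldsymbol x-\boldsymbol z(t)\|\ge1/4$, so $\|\nabla_{\boldsymbol x}\xi\|\ge1/(8c)$. On the ball $\|\boldsymbol x\|\le c$, the quantities $f$, $\nabla_{\boldsymbol x}\xi$, and $\partial_t\xi$ are bounded, and $gg^T$ is uniformly positive definite. Thus there are $k_1,k_2>0$ such that
$$\dot\xi\le k_1+k_2\ln(1-\xi)$$
for almost every time at which $3/4\le\xi<1$. It follows that $\xi\le\bar\xi$ for a constant $\bar\xi<1$. The solution is therefore global, and the state and input are bounded.

For $t\in S_p\cap[0,T]$ we have $\nu_p(t)=1$, so $h_p(\boldsymbol x(t))\ge r+\kappa^{-1}\ln(1/\bar\xi)$. Since $S\models\theta$, the same lower bound holds for $\rho^\theta(\boldsymbol x,0)$. ∎

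## V. Control Strategy for Interleavable Tasks

### A. Skeletons

Divide $[0,T]$ into closed *cells* of length $\delta=1/M$. A *skeleton* $k$ assigns a set $k(t)\subseteq P$ to each grid point. For a cell $J=[t,t+\delta]$, put $k(J):=k(t)\cup k(t+\delta)$. Skeletons are ordered by pointwise inclusion.

**Definition 2.** A *local solution* of task $i$ for $k$ is a schedule $S$ on $P_i$, supported in $[0,T]$, such that $S\models\phi_i$ and $S(t)\cup k(J)$ is compatible for every cell $J$ and every $t\in J$. It is *supporting* if $S(t)\subseteq k(t)$ at all grid points. The skeleton is *self-supporting* if every task has a supporting local solution.

A local solution for $k$ is also one for every smaller skeleton. The next lemma holds for arbitrary tasks.

**Lemma 3.** A solution exists if and only if a self-supporting skeleton exists for some $M$. A solution can be computed in polynomial time from the supporting local solutions.

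*Proof.* Given a solution $S$, restrict it to $[0,T]$ and warp it so that its breakpoints lie in $2\delta\mathbb Z$ for an even $M$. Let $k$ be its restriction to the grid. Each cell has one endpoint in $2\delta\mathbb Z$, and the label there contains all labels in the cell. Hence the restriction of $S$ to each $P_i$ is a supporting local solution.

Conversely, let $S^0,\dots,S^N$ be supporting local solutions. By closedness, there is $\varepsilon\in(0,\delta/2)$ such that $S^i(t')\subseteq S^i(t)$ whenever $t$ is a grid point and $|t'-t|\le\varepsilon$. Choose disjoint closed intervals $J_0,\dots,J_N\subset(0,\delta)$ of positive length. Let $\omega_i$ be a piecewise linear warp that commutes with translation by $\delta$ and maps $[\varepsilon,\delta-\varepsilon]$ onto $J_i$.

Then $R^i:=\omega_i(S^i)$ is again a local solution. In each cell $J$, it satisfies $R^i(t)\subseteq k(J)$ unless $t\in J_i+\delta\mathbb Z$. At any time, at most one task is exceptional in this sense. The union of all labels is therefore contained in $R^i(t)\cup k(J)$ for a single $i$, and is compatible. ∎

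**Lemma 4.** Let $\phi_i$ be interleavable, and let $S,S'$ be local solutions for $k$. Then some local solution $R$ satisfies $R(t)\subseteq S(t)\cap S'(t)$ at all grid points.

*Proof.* Apply Lemma 2.2 with $B$ consisting of the grid and all breakpoints. If $t$ lies in a cell $J$, then so does $t^*$. Hence, for small $\varepsilon$, the restrictions of $S^\varepsilon$ and $S'^\varepsilon$ to $[0,T]$ are local solutions with unchanged labels on the grid. Apply Definition 1 with $U=S^\varepsilon$, $U'=S'^\varepsilon$, and $D$ the grid, and restrict $R$ to $[0,T]$. By (I1), $R$ is a local solution, and (I2) gives the claim. ∎

Consequently, if all tasks are interleavable, the intersection of two self-supporting skeletons on the same grid is self-supporting. This allows us to bound the resolution.

**Lemma 5.** If all tasks are interleavable and a solution exists, then there is a self-supporting skeleton with $M=M_0:=4|P|T+1$.

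*Proof.* Take a self-supporting skeleton from Lemma 3, and write it as a sequence of *columns*
$$c_l:=\big(k(j+l/M)\big)_{j=0}^{T-1},\qquad l=0,\dots,M.$$
Definition 2 makes sense for any 1-periodic grid that contains the integers. By Lemma 2.1, self-support depends only on the sequence of columns. Two operations preserve it.

*Repeating the first or last column.* Replace each supporting local solution $S$ by $S^\varepsilon$ restricted to $[0,T]$, as in the proof of Lemma 4, with a common $\varepsilon$. Its label equals $S(j)$ within distance $\varepsilon$ of each integer $j$. To repeat the first column, insert the grid points $j+\varepsilon$ with value $k(j)$. To repeat the last, insert $j+1-\varepsilon$ with value $k(j+1)$. A new cell $J'$ inside an old cell $J$ has $k(J')\subseteq k(J)$, so all conditions still hold.

*Deleting the middle of three consecutive equal columns.* This merges adjacent cells with the same set $k(J)$, so the same schedules remain supporting local solutions.

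For $e=0,\dots,M$, form a skeleton by adding $e$ copies of $c_0$ at the front and $M-e$ copies of $c_M$ at the back. These $M+1$ skeletons are self-supporting and have the same length. Their intersection is self-supporting, and its columns are
$$\bar c_l=\bigcap_{l'=0}^{l}c_{l'}\quad(0\le l\le M),\qquad \bar c_l=\bigcap_{l'=l-M}^{M}c_{l'}\quad(M\le l\le2M).$$
This sequence first decreases and then increases. A column is a subset of a set with $|P|T$ elements, so the sequence changes at most $2|P|T$ times. Shorten each constant stretch to at most two columns. At most $4|P|T+2$ columns remain, and repeating the first column gives exactly $M_0+1$. ∎

### B. Propagation

A *propagator* for task $i$ receives a skeleton $k$ for which all sets $k(J)$ are compatible. It may report failure, but only if there is no local solution. Otherwise it returns a skeleton $\ell_i$ such that:

- **(P1)** $\ell_i(t)\subseteq S(t)$ for all grid points $t$ and all local solutions $S$;
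- **(P2)** if $\ell_i\subseteq k$, it also returns a supporting local solution.

**Algorithm.** Set $M:=M_0$ and $k:\equiv\emptyset$. Repeat the following steps.

1. If some $k(J)$ is incompatible or some propagator fails, return "infeasible".
2. If $\ell_i\subseteq k$ for all $i$, return the solution given by Lemma 3.
3. Replace $k$ by $k\cup\ell_0\cup\dots\cup\ell_N$.

**Proposition 2.** If all tasks are interleavable and have polynomial-time propagators, the conclusions of Theorem 1(a) hold.

*Proof.* Step 3 enlarges $k$, so there are at most $|P|(M_0T+1)+1$ rounds. If Step 2 returns, then $k$ is self-supporting by (P2). Lemma 1 and Proposition 1 give the feedback law.

Suppose that $\theta$ is feasible, and let $k^*$ be the skeleton of Lemma 5. We claim that $k\subseteq k^*$ throughout. If this holds at the start of a round, all sets $k(J)$ are compatible, and the supporting local solutions for $k^*$ are local solutions for $k$. Hence Step 1 does not return, and (P1) gives $\ell_i\subseteq k^*$. This proves the claim, and the algorithm never rejects a feasible instance.

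Finally, feasibility depends on $r$ only through the family of compatible sets. A set $\sigma$ is compatible exactly when $r$ is below the value of a linear program. The optimal robustness is therefore $+\infty$ or one of these values, which are rationals of polynomial bit length. Bisection followed by rational reconstruction finds it. ∎

### C. Tasks from a Finite Library

The next proof uses the stacking of unit time intervals from [19].

**Lemma 6.** Tasks from a fixed finite library of interleavable patterns have polynomial-time propagators.

*Proof.* Undo the shift and dilation. The task is then a fixed pattern $\phi$ of horizon $H$, and the grid has $dM\le TM$ cells per time unit (take $d=1$ if $H=0$). It suffices to consider schedules supported in $[0,H]$.

To $\tau\in[0,1)$ associate the letter $(S(\tau),S(1+\tau),\dots,S(H+\tau))$. Cut $[0,1)$ at the fractional parts of the grid points and breakpoints into alternating points and open intervals, numbered by $l$. This yields a word over a fixed alphabet. It also cuts time into pieces $(j,l)$, ordered lexicographically, where $j$ is the integer part.

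The warps that fix the cut points leave $S$ unchanged and act transitively on each piece. By Lemma 2.1, every subformula has a constant truth value on each piece. If $t$ lies in $(j,l)$, then $t+[a,b]$ meets exactly the pieces from $(j+a,l)$ to $(j+b,l)$. Since $j$ ranges over a fixed finite set, $S\models\phi$ is a first-order property of the word. By (T1), a fixed automaton recognizes it. Another fixed automaton checks that the word describes closed sets supported in $[0,H]$.

A third automaton, with $O(dM)$ states, guesses which letters correspond to grid points. It checks the compatibility conditions of Definition 2, together with any given conditions $p\notin S(t)$ at grid points. Its transitions are computed with $2^{|P_i|}$ linear programs per cell.

Graph search in the product automaton thus decides whether a local solution with the given conditions exists. If so, it returns a word of polynomial length. This word becomes a schedule by spacing the remaining cut points evenly within the cells.

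Report failure if there is no local solution. Otherwise, let $\ell_i(t)$ contain those $p$ for which no local solution has $p\notin S(t)$. This gives (P1). By Lemma 4, one local solution avoids all other pairs $(p,t)$ at once. One more search finds it, which gives (P2). ∎

The pattern $p$ of the task $\phi_0$ is interleavable, since $R_p=\{0\}$ works in Definition 1. Lemma 6 and Proposition 2 therefore prove Theorem 1(a).

### D. Horn Formulas

Call a set *aligned* if it is a union of points of $\delta\mathbb Z$ and of open intervals between consecutive such points. For $\zeta<\delta/2$, let $t^*$ be the point of $\delta\mathbb Z$ in $[t-\zeta,t+\zeta]$ if there is one, and $t$ otherwise. We use the following observation.

**(A)** A closed aligned set meets $[t-\zeta,t+\zeta]$ if and only if it contains $t^*$. An open aligned set contains this interval if and only if it contains $t^*$.

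An *environment* assigns to each $t$ a downward closed family $\mathcal E(t)\ni\emptyset$ of labels, such that every set $E_\sigma:=\{t\mid\sigma\in\mathcal E(t)\}$ is open and aligned. A schedule is *admissible* if $S(t)\in\mathcal E(t)$ for all $t$. We identify a conjunction $\psi$ with its set of placeholders.

**Lemma 7.** Given a Horn formula $\alpha$ of horizon at most $T$ and an environment, the procedure below either fails or returns an aligned schedule $K$. It fails only if no admissible schedule satisfies $\alpha$. If it returns $K$, then:

1. $K$ is contained in every admissible schedule that satisfies $\alpha$.
2. For every $\varepsilon\in(0,\delta/2)$ and finite $D$, there is a schedule $R\models\alpha$ with $R(t)=K^\varepsilon(t)\cup\sigma_t$ on $[0,T]$. Here $\sigma_t\in\mathcal E(t)$, and $\sigma_t=\emptyset$ on $D\cup\delta\mathbb Z$.

*Proof.* *Upward pass.* For formulas of class $\chi$, define $V(\top):=\mathbb R$ and
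$$V(F_I(\psi\wedge\chi)):=(E_\psi\cap V(\chi))-I,\qquad V(G_I\chi):=\{t\mid t+I\subseteq V(\chi)\}.$$
Conjunctions and disjunctions give intersections and unions. These sets are open and aligned. By induction, $\chi$ can hold on an admissible schedule only at times in $V(\chi)$.

*Downward pass.* Give the root the *demand* $\{0\}$. A node with demand $Q$ is treated as follows.

- For $\alpha_1\wedge\alpha_2$, both children receive $Q$.
- For $G_I\alpha_1$, the child receives $Q+I$.
- For $\alpha_1\vee\chi$, the child $\alpha_1$ receives $Q\setminus V(\chi)$.
- For $\chi$, fail unless $Q\subseteq V(\chi)$.
- For $\alpha_1\,\mathcal U_{[a,b]}(\psi\wedge\chi)$, let $O:=E_\psi\cap V(\chi)$, and fail unless $Q\subseteq O-[a,b]$. With $\tau(t):=\inf(O\cap[t+a,\infty))$, the child $\alpha_1$ receives $\bigcup_{t\in Q}[t,\tau(t)]$.

Let $K_p$ be the union of the demands at the leaves $p$. All demands are compact and aligned. For the until-operator, this holds because $\tau$ is nondecreasing, satisfies $\tau(t)\ge t$, and maps grid points to grid points. By induction from the root, an admissible schedule that satisfies $\alpha$ satisfies each node on its demand. This justifies failure and proves 1).

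*Construction of $R$.* Let $|\alpha|$ be the number of nodes, and set $\eta:=\varepsilon/(2|\alpha|+2)$. For each $\psi$ occurring in $\alpha$, reserve a locally finite set of times that meets every open interval of length $\eta$. Choose these sets disjoint from each other and from $D\cup\delta\mathbb Z$. Put $\sigma_t:=\psi$ if $t$ is reserved for $\psi$ and $t\in E_\psi$, and $\sigma_t:=\emptyset$ otherwise. We define $R(t):=K^\varepsilon(t)\cup\sigma_t$ on all of $\mathbb R$, and restrict it to $[0,T]$ at the end.

**(B)** Let $(c,c')$ be a component of an open aligned set $O\subseteq E_\psi$, let $a<b$, and let $0\le\zeta\le|\alpha|\eta$. Suppose that $t+b>c+\zeta+\eta$ and $t+a<c'-\zeta-\eta$. Then there is $t_1\in[t+a,t+b]\cap(c+\zeta,c'-\zeta)$ with $\psi\subseteq R(t_1)$ and $t_1<\max(t+a,c+\zeta)+\eta$.

Indeed, $b-a$ and $c'-c$ are at least $\delta$, so this intersection is an interval longer than $\eta$.

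*Claim 1. If $\chi$ has at most $e\le|\alpha|$ nested eventually-operators and $[t-e\eta,t+e\eta]\subseteq V(\chi)$, then $\chi$ holds on $R$ at $t$.*

The cases $\top$, $\wedge$, and $G$ are immediate, and the case $\vee$ follows from (A). Consider $F_{[a,b]}(\psi\wedge\chi_1)$. By (A), the interval lies in $(c-b,c'-a)$ for a single component $(c,c')$ of $E_\psi\cap V(\chi_1)$. Apply (B) with $\zeta=(e-1)\eta$, and then the induction hypothesis at $t_1$.

*Claim 2. A node at depth $e$ with demand $Q$ holds on $R$ at every $t$ within distance $\zeta_e:=(|\alpha|+e+2)\eta$ of $Q$.*

Note that $\zeta_e\le\varepsilon$. We use induction from the leaves. Define $t^*$ with radius $\zeta_e$, so that $t^*\in Q$ by (A). The cases $p$, $\wedge$, and $G$ are immediate.

If $t^*\in V(\chi)$, then (A) and Claim 1 show that $\chi$ holds at $t$. This settles nodes $\chi$. It also settles nodes $\alpha_1\vee\chi$, since otherwise $t^*$ lies in the demand of $\alpha_1$.

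For an until-node, let $(c,c')$ be the first component of $O$ that meets $t^*+[a,b]$. Then $\tau(t^*)=\max(c,t^*+a)$. By (A), the set $(c-b,c'-a)$ contains $[t-\zeta_e,t+\zeta_e]$. Now (B) with $\zeta=|\alpha|\eta$, together with Claim 1, gives a time $t_1\in t+[a,b]$ at which $\psi\wedge\chi$ holds, and $t_1<\tau(t^*)+\zeta_e+\eta$. Thus $[t,t_1]$ lies within distance $\zeta_{e+1}$ of $[t^*,\tau(t^*)]$, and $\alpha_1$ holds there by induction.

Claim 2 at the root gives $R\models\alpha$. ∎

*Proof of Theorem 2.* Let $S\Subset U$, $S'\Subset U'$, and $D$ be as in Definition 1. After a warp, $U$ and $U'$ are aligned for some $\delta=1/M$. Let $\sigma\in\mathcal E(t)$ if $t$ is interior to all $U_p$ with $p\in\sigma$, or interior to all $U'_p$ with $p\in\sigma$.

Both $S$ and $S'$ are admissible, so Lemma 7 returns $K$ with $K_p\subseteq S_p\cap S'_p$. For small $\varepsilon$, we have $K_p^\varepsilon\subseteq U_p\cap U'_p$. The schedule $R$ of Lemma 7 then satisfies (I1) and (I2). Hence Horn formulas are interleavable.

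To obtain a propagator, let $\sigma\in\mathcal E(t)$ if $\sigma\cup k(J)$ is compatible for every cell $J$ that contains $t$. Local solutions are admissible. Report failure if the procedure fails, and otherwise let $\ell_i$ be the restriction of $K$ to the grid. This gives (P1).

If $\ell_i\subseteq k$, take $\varepsilon=\delta/3$ and $D=\emptyset$. Then $K^\varepsilon(t)\subseteq k(J)$ for $t\in J$, and $R$ agrees with $K$ on the grid. Thus $R$ is a supporting local solution, which gives (P2).

Only the sets $E_\psi$ with $\psi$ occurring in the formula are needed, and each takes one linear program per cell. Both passes manipulate polynomially many grid intervals, and polynomially many times are reserved in $[0,T]$. Proposition 2 completes the proof. ∎

## VI. Tasks That Are Not Interleavable

We now prove Theorem 1(b). Set $r=0$ and $\boldsymbol x_0=\boldsymbol 0$. All tasks will start at time $1$ or later, so the initial condition imposes no restriction. We allow rational windows, which one final dilation makes integer.

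**Step A: Encoding conflicts.** Suppose that we are given a list of sets of placeholders, called *conflicts*, each with at least two elements. For each conflict $\mathcal C$, introduce coordinates $y_{\mathcal C,p}$, $p\in\mathcal C$, and eliminate one of them by requiring that they sum to zero. Set
$$h_p:=\min_{\mathcal C\ni p}y_{\mathcal C,p},$$
and $h_p:=1$ if $p$ is in no conflict.

The coordinates of a conflict cannot all be positive, but those of any proper subset can. Different conflicts use different coordinates. Hence a set of these placeholders is compatible exactly when it contains no conflict. This is a form of the known fact that every simplicial complex is the intersection pattern of convex sets [21].

**Step B: A binary switch.** Let $\phi\in\Gamma$ violate Definition 1 for $S\Subset U$, $S'\Subset U'$, and $D$. After a warp, a dilation, and a shift, $\phi$ is a task, and the breakpoints of $U,U'$ and the points of $D$ are integers. We may assume that these points and the time span of the task lie in $[1,T-1]$.

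For a unit interval $J=[j,j+1]\subseteq[1,T]$, let $U_J$ and $U'_J$ be the labels of $U$ and $U'$ on its interior. A *run* is a schedule $R\models\phi$, supported in $[1,T]$, such that
$$R(t)\subseteq U_J\quad\text{or}\quad R(t)\subseteq U'_J\qquad\text{for all }J\text{ and }t\in J.$$
Every run satisfies (I1). Both $S$ and $S'$ are runs, because $S\Subset U$ and $S'\Subset U'$.

To enforce this condition, add a task $G_Jq_J$ for each $J$, with a new placeholder $q_J$. Add the conflict $\{q_J\}\cup\sigma$ for each set $\sigma$ of placeholders of $\phi$ that is contained in neither $U_J$ nor $U'_J$.

Say that a schedule $R$ *uses* $(p,t)$ if $p\in R(t)$. No run satisfies (I2), so every run uses an element of
$$\Lambda:=\{(p,t)\mid t\in D,\ p\notin U(t)\cap U'(t)\}.$$
Let $\Lambda_0\subseteq\Lambda$ be a minimal subset with this property. No element of $\Lambda$ is used by both $S$ and $S'$, so $|\Lambda_0|\ge2$. Choose distinct $(p_1,t_1),(p_2,t_2)\in\Lambda_0$.

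By minimality, for $j=1,2$ there is a run $R^j$ that uses $(p_j,t_j)$ and no other element of $\Lambda_0$. By closedness, there is a rational $\eta\in(0,1)$ with the following property. Whenever $R^j$ does not use $(p,t)\in\Lambda_0$, the set $R^j_p$ misses $[t,t+\eta]$.

For each remaining $(p,t)\in\Lambda_0$, add a task $G_{[t,t+\eta]}q$ with a new placeholder $q$ and the conflict $\{p,q\}$. We call these tasks and conflicts a *switch*. Its size depends only on $\phi$, and it has two properties.

- **(S1)** Every conflict-free schedule that satisfies the switch uses $(p_1,t_1)$ or $(p_2,t_2)$.
- **(S2)** For each $j\in\{1,2\}$, some such schedule keeps $p_j$ false on $[t_j,t_j+\eta]$.

For (S2), take $R^{3-j}$ and let each new placeholder hold exactly on its window.

**Step C: Reduction.** Given an instance of (T3), take a separate copy of the switch for each variable $v$. For each positive clause $c$, add the task $G_{[t_1,t_1+\eta]}q_c$ and the conflict $\{q_c\}\cup\{p_1^v\mid v\in c\}$. For each negative clause, do the same with index $2$.

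Given a solution, declare $v$ true if its copy does not use $(p_1^v,t_1)$. Each positive clause then contains a true variable. Each negative clause contains a variable whose copy does not use $(p_2^v,t_2)$, and this variable is false by (S1).

Conversely, given a satisfying assignment, use (S2) with $j=1$ for true variables and with $j=2$ for false ones. Let each $q_c$ hold exactly on its window. This schedule is conflict-free. By Lemma 1 and Step A, feasibility is NP-hard. The horizon depends only on $\phi$.

**Step D: Loss of continuity.** Apply Step C to $(v\vee v')\wedge(\neg v\vee\neg v')$. In every solution, one copy avoids its first pair and the other avoids its second. By (S1), the copy of $v$ uses exactly one of $(p_1^v,t_1)$ and $(p_2^v,t_2)$.

Now add the unit clauses $v$ and $\neg v$, with placeholders $q_+$ and $q_-$. Add $\pi$ to $h_{q_+}$ and $1-\pi$ to $h_{q_-}$. The conflict of the first unit clause is then present only for $\pi=0$, and that of the second only for $\pi=1$. The resulting $\theta_\pi$ is feasible for every $\pi\in[0,1]$.

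Suppose that $\boldsymbol x_\pi$ is a pointwise continuous family with $\rho^{\theta_\pi}(\boldsymbol x_\pi,0)>0$. The sets
$$\Pi_j:=\{\pi\mid h_{p_j^v}(\boldsymbol x_\pi(t_j))>0\},\qquad j=1,2,$$
are open in $[0,1]$. The solution extracted from $\boldsymbol x_\pi$ in Lemma 1 uses one of the two pairs, so these sets cover $[0,1]$. They are disjoint, since otherwise we could add both pairs to that solution and keep all labels compatible. Finally, $0\notin\Pi_1$ and $1\notin\Pi_2$. This contradicts connectedness. ∎

**Remark 1.** Step D does not rely on $\mathrm P\ne\mathrm{NP}$. Suppose that every such feasible family from $\Gamma$ can be enforced by a locally Lipschitz law $\boldsymbol u(\boldsymbol x,t,\pi)$. Trajectories then depend continuously on $\pi$, so $\Gamma$ falls under Theorem 1(a). Thus continuity in the task data implies polynomial-time synthesis. We do not claim the converse, since the law (2) is computed for fixed data.

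## VII. Examples

**Example 1 (tractable patterns).** With windows of positive length, the following are Horn formulas, up to trivial rewriting:

- surveillance, $G_IF_{I'}p$;
- sequencing, $F_I(p\wedge F_{I'}(q\wedge\cdots))$;
- alternative goals, $F_I(p\vee q)$;
- response, $G_I(p\vee F_{I'}q)$;
- left-nested until, $(p\,\mathcal U_Iq)\,\mathcal U_{I'}q'$.

Any number of them may be conjoined, with overlapping windows and coupled predicates. Definition 1 also covers patterns outside the grammar. For $F_{[0,1]}(p\wedge G_{[1,1]}q)$, let $t$ be a witness time of $S$. Choose a nearby $t'\in[0,1]$ with $t',t'+1\notin D$, and set $R_p=\{t'\}$ and $R_q=\{t'+1\}$.

**Example 2 (hard patterns).** In each row below, Definition 1 fails for $U=S^{1/4}$ and $U'=S'^{1/4}$. Sets that are not listed are empty.

| Pattern | $S$ | $S'$ | $D$ |
|---|---|---|---|
| $F_{[0,1]}G_{[0,1]}p$ | $S_p=[0,1]$ | $S'_p=[1,2]$ | $\{\tfrac12,\tfrac32\}$ |
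| $G_{[0,1]}(p\vee q)$ | $S_p=[0,1]$ | $S'_q=[0,1]$ | $\{\tfrac12\}$ |
| $p\,\mathcal U_{[0,2]}(q\,\mathcal U_{[0,2]}q')$ | $S_p=\{0\}$, $S_q=[0,2]$, $S_{q'}=\{2\}$ | $S'_p=[0,2]$, $S'_q=S'_{q'}=\{2\}$ | $\{1\}$ |

In each case (I2) forces $R$ to be empty on $D$, and then no schedule obeying (I1) satisfies the pattern. The fragment of [1] allows one nested sequence that ends in an always-operator. The first row shows that conjunctions of such formulas, together with always-tasks, are NP-hard.

**Example 3 (ordering and deadlock).** Two agents on a line start at $x_1=x_2=0$. Let $r=0$ and
$$\theta=\big((x_1<1)\,\mathcal U_{[0,2]}(x_2>2)\big)\wedge\big((x_2<1)\,\mathcal U_{[0,2]}(x_1<-2)\big).$$
The algorithm stops with $x_2<1$ held on $[0,\delta]$ and $x_1<1$ held on $[0,2\delta]$. It thus finds that agent 1 must reach its goal first.

If $x_1<-2$ is replaced by $x_1>2$, each task alone is still feasible. However, both holding intervals now grow by one cell per round. They eventually block the whole window, and the algorithm reports infeasibility.

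## VIII. Conclusion

We classified the finite libraries of bounded STL patterns that include the always-operator, for fully actuated systems with polyhedral predicates and time counted in unary. Interleavable libraries admit complete polynomial-time synthesis of a continuous feedback law. All other libraries are NP-hard and obstruct continuity in the task data.

The inputs are bounded, but the bound is not prescribed and may be large. Under a speed limit, conjunctions of eventually-tasks already contain the traveling salesman problem, so the boundary must be different. Our hardness proof also lets the state dimension grow. Classifications for input constraints, fixed dimension, binary time constants, and unbounded windows remain open.
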